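# OPTIMAL RATES AND VARIANCES FOR ROBUST ESTIMATION OF A REGRESSION FUNCTION AND ITS DERIVATIVES WHEN THE SPREAD FUNCTION IS ROUGH

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider the model $Y=m(X)+s(X)e$ on the $d$-dimensional unit cube, identified by a smooth version of Huber's proposal 2. The regression function has Hölder smoothness $\beta$, while the spread function and the design density have smoothness $\gamma<\beta$; both indices are known. The errors may be asymmetric and need have neither a density nor moments. When their distribution is unknown, we obtain the minimax rate for $m$ and each of its derivatives at interior and boundary points. The usual rate for $m$ is attainable if and only if $\gamma\ge\beta d/\{4(\beta+d)\}$. Above this threshold, and at every $\gamma$ if the error distribution is known, we also find the smallest asymptotic variance with which the local polynomial coefficients of $m$ can be estimated. This result requires a regular error density and excludes a discrete set of values of $\gamma$. The optimal variance is a bound of Bhattacharyya type whose order is a step function of $\gamma$. The same phenomenon occurs for root-$n$ estimation in polynomial regression with a known regular error density. For a class of asymmetric densities, the optimal variance jumps infinitely often as $\gamma$ decreases.

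*Key words and phrases:* Asymmetric errors, Bhattacharyya bound, derivative estimation, heteroscedasticity, local regression, M-estimation, minimax rate, semiparametric efficiency.

## 1. Introduction

Suppose that we observe

$$Y_i=m(X_i)+s(X_i)e_i,\qquad 1\le i\le n, \tag{1.1}$$

where the errors are independent, have common distribution $F$ and are independent of the covariates. A robust way to define the regression function $m$ and the spread function $s$ is to require $E\psi(e)=E\chi(e)=0$ for two bounded functions $\psi$ and $\chi$.

Welsh (1996) estimated $m$, $\log s$ and their derivatives by joint local polynomial M-estimation. He found that the lower of the two polynomial orders governs the bias unless the two estimating equations are orthogonal, as they are under symmetry. He concluded that, without symmetry, the spread has to be fitted to the same order as the regression function. This leaves open what any method can achieve when $s$ is less smooth than $m$.

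The obstacle is as follows. Where $s$ oscillates faster than the data can resolve, the errors appear to come from a scale mixture of $F$. Scale mixing preserves a zero mean or a zero median, but it generally moves the Huber centre of an asymmetric distribution.

We determine what this costs, first in rate and then in variance. Let $m$ have smoothness $\beta$, and let $s$ and the design density have smoothness $\gamma<\beta$. For smooth $\psi$ and $\chi$ of Huber's type and unknown $F$, Theorem 3.1 shows that the minimax rate for a derivative of order $r<\beta$ is

$$\epsilon_n=n^{-(\beta-r)/(2\beta+d)}\vee\rho_n^{\min\{1,(\beta-r)/(\beta-\gamma)\}},\qquad \rho_n=n^{-1/2}\vee n^{-4\gamma/(4\gamma+d)}. \tag{1.2}$$

Thus the rate of Stone (1980) for $m$ holds exactly when $\gamma\ge\gamma_*=\beta d/\{4(\beta+d)\}$. Some smoothness of the spread is necessary, but less than $\min(\beta,d)/4$ suffices.

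Roughness affects the variance before it affects the rate. For a regular $F$, let $V_k$ be the reciprocal of the information left in the location score after projecting out the first $k$ derivatives of the likelihood ratio with respect to scale. Local maximum likelihood with a smooth spread has variance factor $V_1$. Theorem 3.2 shows that the optimal factor is $V_k$ with

$$k=\max(1,\lfloor\kappa\rfloor),\qquad \kappa=\frac{\beta d}{\gamma(2\beta+d)},$$

provided $\kappa\notin\{2,3,\ldots\}$ and either $\gamma>\gamma_*$ or $F$ is known. Theorem 3.3 gives the same conclusion, with $\kappa=d/(2\gamma)$, when $m$ is a polynomial and $F$ is known. The coefficients are then estimable at rate $n^{-1/2}$ for every $\gamma>0$, but the classical information bound is not uniformly attainable when $V_k>V_1$.

Härdle and Tsybakov (1988) gave an earlier treatment of joint robust smoothing of location and scale. Carroll and Welsh (1988) discussed asymmetry in robust linear regression, and Carroll (1982) treated adaptation to a smooth variance function. Chaudhuri (1991) obtained the usual rate for conditional quantiles. Efficient nonparametric regression with non-Gaussian errors was studied by Efromovich (1996) and by Young, Shah and Samworth (2026), who adapt to the conditional error distribution without assuming symmetry.

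The reverse question, the effect of a rough mean on variance estimation, was studied by Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). Kennedy, Balakrishnan, Robins and Wasserman (2024) obtained related rates for treatment effects. The rate $\rho_n$ is familiar from integral functionals (Birgé and Massart (1995)), and Ritov and Bickel (1990) showed that information bounds can fail because the root-$n$ rate is lost. As far as we know, both (1.2) and the dependence of the optimal variance on $\gamma$ at an unchanged rate are new.

Several of our tools are borrowed. Scores orthogonal to the higher derivatives of Bhattacharyya (1946) appear in Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024); see also Mackey, Syrgkanis and Zadik (2018). Estimating polynomial functionals at several resolutions goes back to Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008). Koltchinskii and Li (2023) insert independent estimates into a Taylor expansion. Our first lower bound uses moment matching as in Wang et al. (2008), and a partition of unity and a graph on the design as in Aronow and Lopatto (2026).

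The conditions and procedures are given in Section 2. The theorems are stated, proved and discussed in Section 3. Section 4 examines $V_k$ for two families of error distributions.

## 2. Orthogonal Local Polynomial Procedures

Let $H^t(L)$ be the class of functions on $[0,1]^d$ whose derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, those of the highest order being Hölder continuous with exponent $t-\lceil t\rceil+1$ and constant $L$. Fix $0<\gamma<\beta$, $L\ge1$, $L_m>0$ and $0<\varepsilon<c$. We assume (1.1) and that

(i) the $X_i$ are independent with density $g\in H^\gamma(L)$, and $g\ge1/L$;

(ii) $m\in H^\beta(L_m)$ and $\log s\in H^\gamma(L)$;

(iii) $\psi'$ is a nonnegative Schwartz function which is positive on $[-c,c]$, and $\chi'(y)=y\psi'(y)$;

(iv) $E\psi(e)=E\chi(e)=0$, and $F$ gives mass at least $\varepsilon$ to each of $[-c,-\varepsilon]$ and $[\varepsilon,c]$;

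(v) the kernel $K\ge0$ is bounded, vanishes outside $[-1,1]^d$ and is bounded away from zero near the origin.

We call $(\psi,\chi)$ *standard* if, in addition, $\psi$ is odd and $\chi(0)<0<\chi(\infty)$. Smoothing the corners of $\psi$ in proposal 2 (Huber (1981)) gives a standard pair. Let $\mathcal P$ be the set of $(g,m,s,F)$ satisfying the conditions. Constants $C$ and order symbols in the upper bounds are uniform over $\mathcal P$.

Fix $x_0\in[0,1]^d$, put $p=\lceil\beta\rceil-1$, and let $\nu$ be a multi-index with $r=|\nu|\le p$. Let $z(u)$ be the vector of monomials of degree at most $p$, and write $z_i=z\{(X_i-x_0)/h\}$ and $K_i=K\{(X_i-x_0)/h\}$. The set $\Omega=\{u\in[-1,1]^d:x_0+hu\in[0,1]^d\}$ is the same for all small $h$. We call $x_0+h\Omega$ the window and put $N=\int_\Omega zz^TK$.

Let $\mathcal Z=\mathbb R+C_c^\infty(\mathbb R)$ and $D\zeta(y)=y\zeta'(y)$. We say that $\zeta\in\mathcal Z$ is a *score of order $k$* if

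$$E\zeta'(e)=1,\qquad ED^j\zeta(e)=0,\quad 0\le j\le k. \tag{2.1}$$

For such a score, $E\zeta\{\exp(l)e\}=O(|l|^{k+1})$, so a small error in the spread has little effect. By analogy with Huber's variational definition of Fisher information, put

$$V_k(F)=\inf\{E\zeta(e)^2:\ \zeta\text{ is a score of order }k\}.$$

To select a score, let $\zeta_0=1$ and let $\zeta_1,\zeta_2,\ldots$ be a sequence in $C_c^\infty$ which is dense for the Schwartz topology. For $\zeta=\sum_{i=0}^M\theta_i\zeta_i$, write (2.1) as $\Gamma\theta=(1,0,\ldots,0)^T$ and $E\zeta(e)^2$ as $\theta^T\Sigma\theta$. Let $\theta_F$ minimise $\theta^T\Sigma\theta+|\theta|^2/M$ under this constraint, and let $\zeta_F$ be the corresponding score. Each entry of $\Gamma$ and $\Sigma$ is a moment $E\zeta(e)$ with $\zeta\in\mathcal Z$, so we first estimate finitely many such moments.

The sample is divided into a fixed number of parts with sizes proportional to $n$, and each stage below uses new parts. We write $n'$ for the size of the part in use. An undefined estimator is set to zero.

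**• Pilot estimation**

Put $c_0=(\gamma\wedge1)/(5d)$ and fix an integer $J\ge1/c_0$. Let $\Theta\subset\mathbb R\times(0,\infty)$ be a compact rectangle containing all possible values of $(m(x),s(x))$ in its interior. Let $\iota(y)$ consist of the number $1$ and the functions $(a,\sigma)\mapsto\zeta\{(y-a)/\sigma\}$ on $\Theta$, where $\zeta$ runs through $\psi$, $\chi$ and the functions whose moments are required. We regard $\iota(y)$ as an element of the Hilbert space $\mathbb H$ formed from $\mathbb R$ and copies of the Sobolev space $W^{J+3,2}(\Theta)$.

For $\lambda\in\mathbb H$, let $(T(\lambda),S(\lambda))$ be the common zero of its $\psi$ and $\chi$ components. Let $\Phi_\zeta(\lambda)$ be its $\zeta$ component at this zero, divided by its real component. Then $\lambda(x)=g(x)E\{\iota(Y)\mid X=x\}$ satisfies

$$T\{\lambda(x)\}=m(x),\qquad S\{\lambda(x)\}=s(x),\qquad \Phi_\zeta\{\lambda(x)\}=E\zeta(e). \tag{2.2}$$

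For dyadic $\delta$, divide $[0,1]^d$ into $\delta$-cubes. Let $\Pi_\delta(x,x')$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree at most $J\lceil\gamma\rceil$. It is bounded by $C\delta^{-d}$ and vanishes unless $x$ and $x'$ share a cube. The $q$th part of the sample gives

$$\hat\lambda^q_\delta(x)=\frac1{n'}\sum_i\Pi_\delta(x,X_i)\iota(Y_i),$$

whose mean is $\lambda_\delta=\Pi_\delta\lambda$. The pilot $\tilde\lambda$ is the corresponding piecewise constant estimator on dyadic cubes with side of order $n^{-1/(4d)}$. Put $\tilde m=T(\tilde\lambda)$ and $\tilde s=S(\tilde\lambda)$.

**• Estimation of the score**

Write the Taylor polynomial of degree $J$ of $\Phi_\zeta$ about $\tilde\lambda(x)$ as $\sum_jB_{j,x}(\lambda^j)$. Here $B_{j,x}$ is a symmetric $j$-linear form and powers denote repeated arguments. Choose dyadic $\delta_1=\delta_2\le\delta_3\le\delta_0$ with

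$$\delta_0\asymp n^{-1/d},\qquad\delta_2\asymp\delta_0\wedge n^{-2/(4\gamma+d)},\qquad\delta_3\asymp(\delta_0\delta_2)^{1/2}.$$

With $R_t=\lambda_{\delta_t}-\lambda_{\delta_0}$, consider

$$\sum_{j=0}^J\ \sum_{t=0}^{j\wedge3}\binom jt\int B_{j,x}(\lambda_{\delta_0}^{j-t},R_t^t)\,dx. \tag{2.3}$$

We estimate $E\zeta(e)$ by replacing each $\lambda_\delta$ in the $q$th argument of (2.3) by $\hat\lambda_\delta^q$. Using these estimates in $\Gamma$ and $\Sigma$ gives $\hat\theta$ and a score $\hat\zeta$. If $F$ is known, we take $\hat\zeta=\zeta_F$.

**• Orthogonal M-estimation**

Let $\hat b$ be the root nearest to $(\tilde m(x_0),0,\ldots,0)^T$ of

$$A_n(b)=\frac1{n'h^d}\sum_iK_iz_i\,\hat\zeta\Big\{\frac{Y_i-z_i^Tb}{\tilde s(x_0)}\Big\}. \tag{2.4}$$

The bandwidth will be a negative power of $n$. The order of the score is any fixed $k$ with $(n^{-c_0}+h^{\gamma\wedge1})^k=O(n^{-1})$. Set $\hat m(x)=z\{(x-x_0)/h\}^T\hat b$ and $\hat m^{(\nu)}=\nu!h^{-r}\hat b_\nu$. The spread enters (2.4) only through a local constant.

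**• One-step estimation**

A score of high order can be inefficient. We therefore improve $\hat m$ with a second score $\hat\zeta$, whose order is specified in Theorem 3.2. Let $j!G_j(x,y)$ be the $j$th derivative at $\tilde\lambda(x)$ of

$$\lambda\mapsto S(\lambda)\,\hat\zeta[\{y-\hat m(x)\}/S(\lambda)].$$

With $\delta\asymp(\log n/n)^{1/d}$, form the pseudo-observations

$$Y_i^*=\hat m(X_i)+\sum_{j=0}^JG_j(X_i,Y_i)\{(\hat\lambda_\delta^1-\tilde\lambda)(X_i),\ldots,(\hat\lambda_\delta^j-\tilde\lambda)(X_i)\} \tag{2.5}$$

on a final part containing a fraction $1-1/M$ of the sample. Regress $Y_i^*$ on $z_i$ by least squares with weights $K_i$ to obtain $b^*$, and set $m^{*(\nu)}=\nu!h^{-r}b_\nu^*$.

## 3. Theoretical Results

### 3.1. Theorems

We begin with the rate of convergence.

**Theorem 3.1.** *Suppose that Conditions* (i)–(v) *hold, and let $\epsilon_n$ be given by* (1.2).

(a) *Take $h=n^{-1/(2\beta+d)}$ if $r\le\gamma$, and $h=n^{-1/(2\beta+d)}\vee\rho_n^{1/(\beta-\gamma)}$ if $r>\gamma$. For $M$ fixed and large enough, $\hat m^{(\nu)}-m^{(\nu)}(x_0)=O_p(\epsilon_n)$ uniformly over $\mathcal P$.*

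(b) *If $(\psi,\chi)$ is standard and $\varepsilon$ is small enough, there is a $c_*>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{\mathcal P}P\{|\hat t-m^{(\nu)}(x_0)|\ge c_*\epsilon_n\}\ge1/4,$$

*where the infimum is over all estimators. This remains true if $g$ is known to be uniform.*

The proof of (a) uses four lemmas. Let $\mathcal F$ be the set of distributions on $[-\infty,\infty]$ satisfying (iv). This set is weakly compact, which will give uniformity without tail conditions. The first lemma shows that no finite combination of scale derivatives can imitate a shift.

**Lemma 3.1.** *Fix $k$. For all large $M$, $\Gamma$ has full row rank for every $F\in\mathcal F$, and the minimiser $\theta$ is a Lipschitz function of $(\Gamma,\Sigma)$ near the set of their possible values. Moreover, $E\zeta_F(e)^2\to V_k(F)<\infty$ as $M\to\infty$.*

**Proof.** We show that the $k+2$ functionals in (2.1) are linearly independent on $\mathcal Z$. Suppose that a linear combination vanishes. Taking $\zeta=1$ removes the term $E\zeta(e)$, so

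$$E\{a\zeta'+Q(D)D\zeta\}(e)=0$$

for a constant $a$ and a polynomial $Q$.

Let $F_\pm$ be the image under $y\mapsto\log|y|$ of the restriction of $F$ to $\{0<\pm y<\infty\}$. Both measures are nonzero. Taking $\zeta$ supported in one open half-line gives

$$\int\{\pm a\exp(-t)\varphi(t)+Q(d/dt)\varphi(t)\}\,dF_\pm(t)=0 \tag{3.1}$$

for every $\varphi\in C_c^\infty$ with zero integral. Applying this to $\varphi-\varphi(\cdot-R)$ and letting $R\to+\infty$ extends (3.1) to all $\varphi\in C_c^\infty$.

Now use $\varphi(t/R)$, where $\varphi$ is a unimodal bump equal to one near zero. Monotone and dominated convergence show that, if $a\ne0$,

$$\pm a\int\exp(-t)\,dF_\pm(t)=-Q(0)F_\pm(\mathbb R).$$

The two equations require $Q(0)$ to be both positive and negative. Hence $a=0$. Taking Fourier transforms in (3.1) then gives $Q=0$, because the transform of $F_+$ is nonzero near the origin.

By density, $\Gamma$ has full rank at a given $F$ for some $M$. Full rank persists at nearby $F$ and larger $M$, so compactness gives one $M$ for all of $\mathcal F$. The minimiser of a positive definite quadratic form under full rank linear constraints depends smoothly on the form and the constraints, which proves the Lipschitz property.

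Finally, any score can be approximated by a finite combination of the $\zeta_i$, and full rank allows a small correction which restores (2.1). The penalty on this fixed combination tends to zero as $M\to\infty$. ∎

**Lemma 3.2.** *The maps $T$, $S$ and $\Phi_\zeta$ are well defined and have $J+1$ bounded derivatives within a fixed distance of the set of possible values of $\lambda(x)$. The $\mathbb H$-valued function $\lambda$ belongs to $H^\gamma(C)$, and $\sup_x\|\lambda_\delta-\lambda\|\le C\delta^\gamma$. With probability tending to one,*

$$\sup_x\|\tilde\lambda(x)-\lambda(x)\|\le n^{-c_0}. \tag{3.2}$$

**Proof.** With $y=(e-a)/\sigma$, the Jacobian of $(a,\sigma)\mapsto E(\psi(y),\chi(y))$ is

$$-\sigma^{-1}E\{\psi'(y)(1,y)^T(1,y)\}.$$

It is negative semidefinite everywhere and, by (iv), negative definite at $(0,1)$. Integration along segments shows that $(0,1)$ is the only zero.

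The map $\iota$ extends continuously to $[-\infty,\infty]$, so the possible values of $\lambda(x)$, with $F\in\mathcal F$, form a compact subset of $\mathbb H$. Since $W^{J+3,2}(\Theta)\subset C^{J+1}(\Theta)$, the implicit function theorem and compactness give the first assertion.

The derivatives of $(a,\sigma)\mapsto\iota(a+\sigma y)$ are bounded on $\Theta$ uniformly in $y$, because every function involved has a Schwartz derivative. Hence $\lambda\in H^\gamma(C)$, and the bound on $\lambda_\delta-\lambda$ follows from polynomial reproduction.

The pilot has bias $O(n^{-(\gamma\wedge1)/(4d)})$. It has variance $O(n^{-3/4})$ on each of $O(n^{1/4})$ cubes, so its maximal stochastic error is $O_p(n^{-1/4})$. This proves (3.2). ∎

In the upper bounds, we condition on the pilot and assume (3.2).

**Lemma 3.3.** *Let $B_x$ be $j$-linear forms of norm at most one which vanish for $x$ outside a cube of side $2h$. If $\delta(1)\le\delta(q)\le h$ for all $q$, then*

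$$E\Big\{\int B_x(\hat\lambda^1_{\delta(1)}-\lambda_{\delta(1)},\ldots,\hat\lambda^j_{\delta(j)}-\lambda_{\delta(j)})\,dx\Big\}^2\le\frac{Ch^d}{n}\prod_{q=2}^j\frac1{n\delta(q)^d}.$$

**Proof.** Choose one observation $(X^q,Y^q)$ from each part, and consider the kernel

$$\int B_x\{\iota(Y^1),\ldots,\iota(Y^j)\}\prod_q\Pi_{\delta(q)}(x,X^q)\,dx.$$

The integral in the lemma is the average, over all choices, of this kernel centred in each argument. Different choices give uncorrelated terms, and centring does not increase the second moment. The left side is therefore at most $Cn^{-j}$ times the second moment of the kernel.

The kernel is bounded by $C\prod_{q\ge2}\delta(q)^{-d}$. It vanishes unless $X^1$ lies in a fixed cube of side $4h$ and each $X^q$ shares a $\delta(q)$-cube with $X^1$. This event has probability at most $Ch^d\prod_{q\ge2}\delta(q)^d$. ∎

**Lemma 3.4.** *Each estimated moment has error $O_p(\rho_n)$. Hence $\hat\theta-\theta_F=O_p(\rho_n)$.*

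**Proof.** By (2.2) and (3.2),

$$E\zeta(e)=\sum_j\int B_{j,x}(\lambda^j)\,dx+O(n^{-1}).$$

The forms are bounded and are constant in $x$ on each $\delta_0$-cube. Put $R=\lambda-\lambda_{\delta_0}=O(\delta_0^\gamma)$ and expand $B_{j,x}(\lambda^j)$ as $\sum_t\binom jtB_{j,x}(\lambda_{\delta_0}^{j-t},R^t)$. The terms with $t\ge4$ are $O(\delta_0^{4\gamma})$. For $1\le t\le3$, replacing $R$ by $R_t$ changes the integral by

$$\sum_{i=0}^{t-1}\int B_{j,x}(\lambda_{\delta_0}^{j-t},R^i,R_t^{t-1-i},\lambda-\lambda_{\delta_t})\,dx. \tag{3.3}$$

On a $\delta_t$-cube, each of $\lambda$, $\lambda_{\delta_t}$ and $\lambda_{\delta_0}$ is within $C\delta_t^\gamma$ of a polynomial of degree less than $\lceil\gamma\rceil$. For the first two, this follows from Lemma 3.2. On a $\delta_0$-cube, the third differs from a Taylor polynomial of $\lambda$ by a polynomial of size $O(\delta_0^\gamma)$. Markov's inequality for polynomials bounds its derivatives of order $\lceil\gamma\rceil$ by $C\delta_0^{\gamma-\lceil\gamma\rceil}$, which gives the claim.

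If the first $j-1$ arguments in (3.3) are replaced by these polynomial approximations, the integrals vanish by the definition of $\Pi_{\delta_t}$. Since $R$ and $R_t$ are $O(\delta_0^\gamma)$, it follows that (3.3) is $O(\delta_t^{2\gamma}\delta_0^{\gamma(t-2)_+})$. Using $\delta_0^2=O(\delta_2)$, the bias is

$$O(\delta_2^{2\gamma}+\delta_0^\gamma\delta_3^{2\gamma}+\delta_0^{4\gamma}+n^{-1})=O(\rho_n).$$

For the variance, write each $\hat\lambda_\delta^q$ as its bounded mean plus a centred term. Apart from arguments at resolution $\delta_0$, each resulting term has at most two arguments at resolution $\delta_2$ or at most three at resolution $\delta_3$. Lemma 3.3 bounds the variance by

$$Cn^{-1}\{1+(n\delta_2^d)^{-1}+(n\delta_3^d)^{-2}\}=O(\rho_n^2).$$

The last assertion follows from Lemma 3.1. ∎

**Proof of Theorem 3.1(a).** Condition on $\hat\theta$ and suppose that $|\hat\theta-\theta_F|\le C\rho_n$. The function $\Psi(a,l)=E\hat\zeta\{\exp(l)e-a\}$ has bounded derivatives of every order near the origin. Also,

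$$\partial_a\Psi(0,0)=-1+O(\rho_n),\qquad\partial_l^j\Psi(0,0)=O(\rho_n),\quad0\le j\le k.$$

Thus $\Psi\{a(l),l\}=0$ has a solution with bounded derivatives on a fixed neighbourhood of zero. The identity

$$a(l)=-\Psi(0,l)\Big/\int_0^1\partial_a\Psi\{ta(l),l\}\,dt$$

shows that $a^{(j)}(0)=O(\rho_n)$ for $0\le j\le k$.

On the window, $l(x)=\log\{s(x)/\tilde s(x_0)\}$ is $O(n^{-c_0}+h^{\gamma\wedge1})$. By the choice of $k$,

$$\mu(x):=m(x)+\tilde s(x_0)a\{l(x)\}=m(x)+\rho_nv(x)+O(n^{-1}),$$

where $v$ is a polynomial in $l$ with bounded coefficients. In particular, $v\in H^\gamma(C)$. By construction, $\hat\zeta[\{Y-\mu(X)\}/\tilde s(x_0)]$ has conditional mean zero for $X$ in the window.

Let $b^0$ be the coefficient vector, in powers of $(x-x_0)/h$, of the sum of the Taylor polynomials of $m$ and $\rho_nv$ at $x_0$, of degrees $p$ and $\lceil\gamma\rceil-1$ respectively. Computing means and variances gives

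$$A_n(b^0)=O_p\{h^\beta+\rho_nh^\gamma+(nh^d)^{-1/2}\},\qquad A_n'(b^0)=-g(x_0)s(x_0)^{-1}N+o_p(1).$$

With probability tending to one, the second derivatives of $A_n$ are bounded by a constant for all $b$. By the contraction mapping theorem, $A_n$ then has exactly one root in a small fixed ball about $b^0$, and this root is within $C|A_n(b^0)|$ of $b^0$. The starting value differs from $b^0$ by $o(1)$, so the root is $\hat b$. Therefore

$$\hat m^{(\nu)}-m^{(\nu)}(x_0)=O_p\big[h^{-r}\{h^\beta+\rho_nh^\gamma+(nh^d)^{-1/2}\}+\rho_nI(r<\gamma)\big].$$

The stated bandwidths make this $O_p(\epsilon_n)$. ∎

**Proof of Theorem 3.1(b).** Take $g=1$. For a positive density $f$, write

$$\Lambda(a,l;y)=\exp(-l)f\{\exp(-l)(y-a)\}/f(y). \tag{3.4}$$

*Step 1: the error distribution.* We need an $F_0$ for which

$$\Delta=ED\chi(e)\,ED^2\psi(e)-ED^2\chi(e)\,ED\psi(e)\ne0.$$

Choose a centred Cauchy density under which $E\chi=0$. Let $a_1>0$ and $a_2$ be the values of $ED\chi$ and $ED^2\chi$ under it.

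The odd function $\omega=a_1D^2\psi-a_2D\psi$ is not a multiple of $\psi$. Indeed, $\omega(\infty)=0<\psi(\infty)$, so the multiple would be zero. Then $D\psi$ would be proportional to a power of $y$ on $(0,\infty)$, although it is nonzero and vanishes at both ends.

There is therefore an odd $\varphi\in C_c^\infty$ with $\int\psi\varphi=0$ and $\int\omega\varphi\ne0$. Adding a small multiple of $\varphi$ to the Cauchy density gives a positive density $f_0$ with $E\psi=E\chi=0$ and $\Delta\ne0$. For small $\varepsilon$, it satisfies the inequalities in (iv) strictly. Since $|D^jf_0|\le C_jf_0$ and $f_0(y)\asymp(1+y^2)^{-1}$, we have

$$\sup_y|\partial_l^j\Lambda(0,l;y)|\le C_j\exp|l|,\qquad j\ge0. \tag{3.5}$$

Fix $u\in C_c^\infty(\mathbb R^d)$ with $u^{(\nu)}(0)=1$, and let $c_1>0$ be small. With $F=F_0$, $s=1$ and $h=n^{-1/(2\beta+d)}$, compare $m=0$ with $m=c_1h^\beta u\{(x-x_0)/h\}$. Since $f_0$ has finite Fisher information, the squared Hellinger distance between the samples is at most $Cc_1^2$. This gives the first term in (1.2). That term dominates if $\gamma\ge d/4$, so suppose that $\gamma<d/4$.

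*Step 2: a smooth spread with mixed errors.* Put $\delta=n^{-2/(4\gamma+d)}$ and $\eta=c_1\delta^\gamma$, so that $\eta^2=c_1^2\rho_n$. Let $h_1=1$ if $r\le\gamma$ and $h_1=\rho_n^{1/(\beta-\gamma)}$ otherwise, and put

$$s_0(x)=1+c_1h_1^\gamma u\{(x-x_0)/h_1\}.$$

Let $Z$ be standard normal and independent of $e\sim F_0$. Then

$$E(\psi,\chi)\{\exp(\eta Z)e\}=\tfrac12\eta^2E(D^2\psi,D^2\chi)(e)+O(\eta^4).$$

By the implicit function theorem, $\exp(\eta Z)e=T_\eta+S_\eta e'$, where $E\psi(e')=E\chi(e')=0$, $S_\eta\to1$ and $T_\eta/\eta^2$ tends to a nonzero multiple of $\Delta$. The distribution $F_1$ of $e'$ tends to $F_0$, so it satisfies (iv) for large $n$.

The first hypothesis is $(m,s,F)=(T_\eta s_0,S_\eta s_0,F_1)$. It satisfies (ii) for small $c_1$, because $\rho_nh_1^{\gamma-\beta}\le1$. Its value of $|m^{(\nu)}(x_0)|$ is of order $\rho_nh_1^{\gamma-r}$, which is the second term in (1.2).

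*Step 3: a rough spread.* Choose a smooth $\phi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\phi(x-j)^2=1$. Fix $J'\ge2$ with $\eta^{J'}=O(n^{-1})$. Let the $\xi_j$ be independent copies of a bounded variable whose first $J'$ moments are those of $Z$; Gaussian quadrature provides one. At every $x$, the field

$$\xi(x)=\sum_j\xi_j\phi(x/\delta-j)$$

has these same moments. The second hypothesis is the mixture over $\xi$ of $(m,s,F)=(0,s_0\exp(\eta\xi),F_0)$. Every realisation satisfies (ii) if $c_1$ is small.

*Step 4: comparison.* Condition on the design, and join two points if their distance in the maximum norm is at most $2\delta$. The responses in different components are independent under both hypotheses. Since $n\delta^d$ is a negative power of $n$, there is a fixed $n_0$ for which the probability of a component with more than $n_0$ points is $O\{n(n\delta^d)^{n_0}\}=o(1)$. The expected number of components with at least two points is $O(n^2\delta^d)$.

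Relative to the product of $F_0$, the densities of the variables $y_i=Y_i/s_0(X_i)$ in a component are

$$\prod_iE\Lambda(0,\eta Z;y_i)\qquad\text{and}\qquad E\prod_i\Lambda\{0,\eta\xi(X_i);y_i\}.$$

By (3.5), both are uniformly $1+O(\eta^2)$ for components of size at most $n_0$. For a single point, moment matching makes their difference $O(n^{-1})$. Summing squared Hellinger distances over components, we find that the total variation distance between the hypotheses is at most

$$C(n^2\delta^d\eta^4)^{1/2}+o(1)=Cc_1^2+o(1).$$

This is less than $1/2$ for small $c_1$, and the usual reduction to testing completes the proof. ∎

We next consider the variance. Let $w(u)=\nu!\{N^{-1}z(u)\}_\nu K(u)$ be the equivalent kernel, and put

$$m_h^{(\nu)}=h^{-r}\int_\Omega w(u)m(x_0+hu)\,du.$$

This is $m^{(\nu)}(x_0)$ plus the ordinary local polynomial bias, and it involves neither $s$ nor $F$. A *loss* will mean a bounded, continuous, even function which is nondecreasing on $[0,\infty)$. For the lower bounds only, we need the following regularity condition on the function $\Lambda$ in (3.4).

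(vi) $F$ has a positive density $f\in C^{k+1}$. For $(a,l)$ near zero, $1/\Lambda$ and the partial derivatives of $\Lambda$ in $(a,l)$ of orders $0$ to $k+1$ are bounded by a function $H(y)$ with $EH(e)^5<\infty$.

**Theorem 3.2.** *Suppose that Conditions* (i)–(v) *hold. Put $h=n^{-1/(2\beta+d)}$, $\kappa=\beta d/\{\gamma(2\beta+d)\}$, $k=\max(1,\lfloor\kappa\rfloor)$ and*

$$v_n^2=n^{-1}h^{-d-2r}g(x_0)^{-1}s(x_0)^2\int_\Omega w^2.$$

(a) *Suppose that $\gamma>\gamma_*$ or that $F$ is known. Use a score of order $k$ in* (2.5), *and let $M\to\infty$ slowly enough. Then, for every $F$ satisfying* (iv),

$$(m^{*(\nu)}-m_h^{(\nu)})/v_n\to N\{0,V_k(F)\}$$

*in distribution, uniformly in $(g,m,s)$.*

(b) *Suppose that* (vi) *holds and $\kappa\notin\{2,3,\ldots\}$. Then, even if $F$ and $g$ are known, every loss $\ell$ satisfies*

$$\lim_{L_m\to\infty}\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{m,s}E\ell\{(\hat t-m_h^{(\nu)})/v_n\}\ge E\ell\{V_k(F)^{1/2}Z\},$$

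*where $Z$ is standard normal.*

The same arguments apply to a parametric regression function.

**Theorem 3.3.** *Suppose that Conditions* (i)–(iv) *hold and $F$ is known. Let $m(x)=z(x)^Tb$ be a polynomial of any fixed degree, with $b$ ranging over a ball about zero. Put $\kappa=d/(2\gamma)$, $k=\max(1,\lfloor\kappa\rfloor)$ and*

$$v_n^2=n^{-1}\big([E\{z(X)z(X)^Ts(X)^{-2}\}]^{-1}\big)_{\nu\nu}.$$

*There is an estimator $b^*$ such that $(b_\nu^*-b_\nu)/v_n\to N\{0,V_k(F)\}$ in distribution, uniformly in $(g,b,s)$. If* (vi) *holds and $\kappa\notin\{2,3,\ldots\}$, then, for every $g$ and every loss $\ell$,*

$$\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{b,s}E\ell\{(\hat t-b_\nu)/v_n\}\ge E\ell\{V_k(F)^{1/2}Z\}.$$

We prove the two theorems together. In Theorem 3.3, take $h=1$, $x_0=0$ and $K_i=1$. In both cases,

$$\tau_n:=(nh^d)^{-1/2}=n^{-\kappa\gamma/d}.$$

**Proof of the upper bounds.** Fix a large $M$. Since $\gamma>\gamma_*$ is equivalent to $\rho_n=o(\tau_n)$ in Theorem 3.2, we have $\hat\theta-\theta_F=o_p(\tau_n)$ in every case.

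We also have $\hat m-m=O_p(\tau_n)$ uniformly on the window. For Theorem 3.2, this follows from the proof of Theorem 3.1(a), with $\rho_n$ replaced by zero when $F$ is known. For Theorem 3.3, replace $\tilde s(x_0)$ by $\tilde s(X_i)$ in (2.4), use a score of order $J$, and start from the $L_2$ projection of $\tilde m$ onto the polynomials. At the true $b$, $A_n$ then has mean $O(n^{-1})$ and variance $O(n^{-1})$, and its derivative is $-E(zz^T/s)+o_p(1)$. The same contraction argument applies.

Condition on the pilot, $\hat\zeta$ and $\hat m$, assuming these bounds. Let $\omega$ be a bounded function which depends only on the pilot and vanishes off the window. We claim that

$$\frac1{n'h^d}\sum_i\omega(X_i)\{Y_i^*-m(X_i)-s(X_i)\zeta_F(e_i)\}=o_p(\tau_n). \tag{3.6}$$

First, the forms $G_j$ are uniformly bounded, and $G_0(X_i,Y_i)-s(X_i)\zeta_F(e_i)=o(1)$ uniformly on the window. Also $E\|\hat\lambda_\delta^q(x)-\tilde\lambda(x)\|^2=o(1)$ uniformly in $x$, because $n\delta^d\to\infty$. By independence of the parts, the expression in braces in (3.6) has mean square $o(1)$ given $X_i$ in the window. Hence the left side of (3.6) differs by $o_p(\tau_n)$ from its expectation over the final part, which is

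$$h^{-d}\int\omega g\Big\{\hat m-m+\sum_j\bar G_{j,x}(\hat\lambda_\delta^1-\tilde\lambda,\ldots,\hat\lambda_\delta^j-\tilde\lambda)\Big\}dx, \tag{3.7}$$

where $\bar G_{j,x}=E\{G_j(x,Y)\mid X=x\}$.

Next, write each argument in (3.7) as $(\hat\lambda_\delta^q-\lambda_\delta)+(\lambda_\delta-\tilde\lambda)$. By Lemma 3.3, a term with at least two centred arguments has mean square $O(\tau_n^2/\log n)$. A term with exactly one centred argument has mean square $o(\tau_n^2)$, because its coefficient is $o(1)$. For $j\ge2$, this holds since $\lambda_\delta-\tilde\lambda=o(1)$. For $j=1$, it holds since $k\ge1$ and

$$\bar G_{1,x}=\{E\zeta_F(e)-ED\zeta_F(e)+o(1)\}\,S'\{\tilde\lambda(x)\}.$$

It remains to consider the mean of (3.7). Put $\sigma=S\{\lambda_\delta(x)\}=s(x)+O(\delta^\gamma)$. By Taylor's theorem, the mean of the sum over $j$ is

$$\sigma E\hat\zeta\{(m-\hat m+se)/\sigma\}+O(n^{-1})=m-\hat m+O(\delta^{(k+1)\gamma})+o(\tau_n).$$

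Since $k+1>\kappa$, we have $\delta^{(k+1)\gamma}=o(\tau_n)$. This proves (3.6).

In Theorem 3.2, $(n'h^d)^{-1}\sum K_iz_iz_i^T=g(x_0)N+o_p(1)$, and $m$ is within $C\tau_n$ of its Taylor polynomial on the window. Applying (3.6) to the components of $Kz$ gives

$$h^r(m^{*(\nu)}-m_h^{(\nu)})=\frac{s(x_0)}{g(x_0)n'h^d}\sum_iw\Big(\frac{X_i-x_0}h\Big)\zeta_F(e_i)+o_p(\tau_n).$$

In Theorem 3.3, define $b^*$ by least squares with weights $\tilde s(X_i)^{-2}$, and apply (3.6) to the components of $z\tilde s^{-2}$.

In both cases the summands are bounded and centred. The central limit theorem shows that the bounded Lipschitz distance between the law of the standardised error and $N\{0,E\zeta_F(e)^2/(1-1/M)\}$ tends to zero uniformly over $\mathcal P$. A diagonal argument allows $M\to\infty$, and Lemma 3.1 identifies the limit. ∎

For the lower bounds we need the dual form of $V_k$. Let $U=\partial_a\Lambda(0,0;\cdot)$ and $U_j=\partial_l^j\Lambda(0,0;\cdot)$.

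**Lemma 3.5.** *Under* (iv) *and* (vi), *let $U^*=U-\sum_{j=1}^k\alpha_jU_j$ be the residual from projecting $U$ onto $U_1,\ldots,U_k$ in $L_2(F)$. Then $V_k(F)=1/EU^*(e)^2$.*

**Proof.** Differentiating $E\zeta\{a+\exp(l)e\}=E\zeta(e)\Lambda(a,l;e)$ gives $E\zeta'=E\zeta U$ and $ED^j\zeta=E\zeta U_j$. Every score of order $k$ therefore has $E\zeta U^*=1$, so $E\zeta^2\ge1/EU^{*2}$. Conversely, $U^*/EU^{*2}$ has mean zero and satisfies the other constraints in their $L_2$ form. It can be approximated in $L_2(F)$ from $\mathcal Z$, and Lemma 3.1 allows the constraints to be restored by a vanishing correction. ∎

**Proof of the lower bounds.** Put $m_t(x)=t\tau_nu\{(x-x_0)/h\}$, where $u\in C_c^\infty((-1,1)^d)$ in Theorem 3.2 and $u$ is a polynomial in Theorem 3.3. We attach to each $t$ a prior on $s$ such that the resulting mixtures $P_t$ satisfy, under $P_0$,

$$\log\frac{dP_t}{dP_0}=tZ_n-\frac{t^2I}2+o_p(1),\qquad Z_n\to N(0,I), \tag{3.8}$$

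where

$$I=V_k^{-1}\lim_{n\to\infty}h^{-d}\int u\{(x-x_0)/h\}^2g(x)\,dx.$$

*Step 1: the priors.* Suppose first that $k\ge2$, so that $k<\kappa$. Cover $[0,1]^d$ by a grid of cubes of side $\delta=(n\log n)^{-1/d}$. Let $0\le\phi_j\le1$ be a smooth function supported in the $j$th cube and equal to one except within $\delta/\log n$ of its boundary. We can arrange that its derivatives of order $i$ are $O\{(\log n/\delta)^i\}$. Put

$$\log s=\eta\sum_j\xi_j\phi_j,\qquad\eta=c_1(\delta/\log n)^\gamma,\qquad|\xi_j|\le1.$$

Then $\log s\in H^\gamma(L)$ for small $c_1$, and $\tau_n\eta^{-k}\to0$ because $k<\kappa$.

Let $\xi$ be uniform on $[-1,1]$. Choose polynomials $p_1,\ldots,p_k$ with $Ep_i(\xi)\xi^j=j!\,I(i=j)$ for $0\le j\le k$, and put

$$\pi(\xi)=-\sum_{i=1}^k\alpha_i\eta^{-i}p_i(\xi).$$

Let $m_j$ be the value of $m_t$ at a fixed point of the $j$th cube. Under $P_t$, the $\xi_j$ are independent with densities $1+m_j\pi$ relative to the uniform law. These are positive for large $n$, since $\tau_n\eta^{-k}\to0$.

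*Step 2: the likelihood in one cube.* Condition on the design. The cubes are independent, and only those meeting the window depend on $t$. If the $j$th cube contains $n_j$ observations, their density relative to the product of $F$ is

$$L_{j,t}=E_\xi\Big[\{1+m_j\pi(\xi)\}\prod_i\Lambda\{m_t(X_i),\eta\xi\phi_j(X_i);Y_i\}\Big].$$

Abbreviating $\Lambda\{a,\eta\xi\phi_j(X_i);Y_i\}$ to $\Lambda_i(a)$, we have

$$L_{j,t}-L_{j,0}=E_\xi\Big[(1+m_j\pi)\Big\{\prod_i\Lambda_i(m_t(X_i))-\prod_i\Lambda_i(0)\Big\}\Big]+m_jE_\xi\Big\{\pi\prod_i\Lambda_i(0)\Big\}.$$

The first term is bounded by $C\tau_nn_j\prod H(Y_i)$. Expanding to order $k$ in $\eta\xi$ shows that the second is

$$-m_j\sum_{q=1}^k\alpha_q\,\partial_l^q\prod_i\Lambda\{0,l\phi_j(X_i);Y_i\}\Big|_{l=0}+O\Big\{\tau_n\eta\,n_j^{k+1}\prod_iH(Y_i)\Big\}.$$

Hence $|L_{j,t}-L_{j,0}|\le C\tau_nn_j^{k+1}\prod H(Y_i)$. Also $L_{j,0}\ge\prod H(Y_i)^{-1}$. The variables $W_j(t)=L_{j,t}/L_{j,0}-1$ are centred under $P_0$, vanish for empty cubes, and by (vi) satisfy

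$$E|W_j(t)|^q\le\tau_n^qC^{n_j},\qquad q=2,3. \tag{3.9}$$

Call a cube *good* if it contains exactly one observation and $\phi_j=1$ there. For a good cube, $m_t(X_i)=m_j+o(\tau_n)$, so the two terms above give

$$L_{j,t}-L_{j,0}=m_jU^*(Y_i)+o(\tau_n)H(Y_i).$$

Moreover, $L_{j,0}\to1$ pointwise. Dominated convergence and Lemma 3.5 give, uniformly over good cubes,

$$EW_j(t)^2=m_j^2/V_k+o(\tau_n^2),\qquad E\{W_j(t)-tW_j(1)\}^2=o(\tau_n^2). \tag{3.10}$$

*Step 3: summation.* We have $n\delta^d=1/\log n$, and the margins occupy a fraction $O(1/\log n)$ of each cube. The sum of $C^{n_j}$ over the nonempty cubes which meet the window and are not good therefore has expectation $O(nh^d/\log n)$. By (3.9) and (3.10), in probability over the design,

$$\sum_jEW_j(t)^2\to t^2I,\qquad\sum_jE|W_j(t)|^3\to0,\qquad\sum_jE\{W_j(t)-tW_j(1)\}^2\to0.$$

Lyapunov's theorem and a second order expansion of $\sum\log\{1+W_j(t)\}$ give (3.8), with $Z_n=\sum W_j(1)$.

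If $k=1$, take instead $\log s=-\alpha_1m_t$, whose $H^\gamma$ norm tends to zero. An observation in the window then has likelihood ratio $1+m_t(X_i)U^*(Y_i)+O(\tau_n^2)H(Y_i)$, and (3.8) follows in the same way.

*Step 4: the risk.* The local asymptotic minimax theorem (Le Cam and Yang (2000, Section 6.6)) states that (3.8) implies

$$\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{|t|\le A}E_{P_t}\ell(\hat t-t)\ge E\ell(I^{-1/2}Z)$$

for every loss. A risk under $P_t$ is an average of risks in the model. Under all our priors $s\to1$ uniformly, so $v_n$ may be evaluated at $s=1$.

In Theorem 3.2, $m_t\in H^\beta(L_m)$ for all $|t|\le A$ once $L_m$ is large. The standardised target is $t\,g(x_0)^{1/2}\int_\Omega wu\,/(\int_\Omega w^2)^{1/2}$, so the limiting variance is

$$V_k\Big(\int_\Omega wu\Big)^2\Big/\Big(\int_\Omega w^2\int_\Omega u^2\Big).$$

Letting $u\to w$ in $L_2(\Omega)$ gives $V_k$. In Theorem 3.3, take $u$ to be the $\nu$th component of $\{Ez(X)z(X)^T\}^{-1}z$. Then $m_t$ is admissible for $|t|\le A$ and large $n$, and the limiting variance is exactly $V_k$. ∎

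### 3.2. Remarks

**Remark 1.** The sequence $V_k$ is nondecreasing. If $\gamma>\gamma_*$, then $\kappa<4$, so only $V_1$, $V_2$ and $V_3$ arise in Theorem 3.2(a) when $F$ is unknown. Every order arises when $F$ is known. Table 1 illustrates the regimes.

Table 1. Optimal rate and variance factor for $r=0$, $\beta=2$ and $d=6$. The variance factors assume (vi) and $6/(5\gamma)\notin\{2,3,\ldots\}$.

| Smoothness of the spread | $F$ unknown | $F$ known |
|---|---|---|
| $3/5<\gamma<2$ | $n^{-1/5}$, $V_1$ | $n^{-1/5}$, $V_1$ |
| $2/5<\gamma<3/5$ | $n^{-1/5}$, $V_2$ | $n^{-1/5}$, $V_2$ |
| $3/8<\gamma<2/5$ | $n^{-1/5}$, $V_3$ | $n^{-1/5}$, $V_3$ |
| $0<\gamma<3/8$ | $n^{-2\gamma/(2\gamma+3)}$ | $n^{-1/5}$, $V_{\lfloor6/(5\gamma)\rfloor}$ |

**Remark 2.** Derivatives tolerate a rougher spread than $m$ does. By (1.2), the usual rate for an $r$th derivative holds exactly when

$$\frac{4\gamma}{4\gamma+d}\ge\frac{\beta-\min(r,\gamma)}{2\beta+d}.$$

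Uncertainty about the centre of $F$ confounds $m$ with $m+\rho_ns$. When $r>\gamma$, the requirement that both functions have smoothness $\beta$ produces the exponent $(\beta-r)/(\beta-\gamma)$.

**Remark 3.** The variance factors of the two methods in Welsh (1996) bracket the optimal ones. By Lemma 3.5, $V_1$ is the location entry of the inverse Fisher information matrix, which is the factor for local maximum likelihood. On the other hand, $\zeta(y)=\{F(0)-I(y<0)\}/f(0)$ satisfies $E\zeta U=1$ and $E\zeta U_j=0$. Under (vi), therefore,

$$V_1\le V_k\le F(0)\{1-F(0)\}/f(0)^2.$$

The right side is the factor for the running regression quantile at level $F(0)$. If $F$ is symmetric about zero, the odd part of a score is a score of every order and has no larger second moment. All the $V_k$ are then equal.

**Remark 4.** The first step, $\kappa=2$, occurs at $\gamma=\beta d/(4\beta+2d)$. This is the threshold below which the usual rate is lost in the problem of Kennedy et al. (2024). In (1.1), crossing it changes at most the constant. The error distribution is shared by the whole sample, and Lemma 3.1 supplies scores of every order for every such distribution.

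**Remark 5.** The procedures use $\beta$, $\gamma$ and the constants in the conditions, and we make no claim about their behaviour in small samples. We have not treated a $\psi$ with corners or a design density rougher than $s$. When $\kappa\in\{2,3,\ldots\}$, we have proved only the upper bound on the variance. In Theorem 3.2, optimality concerns the local polynomial coefficient $m_h^{(\nu)}$ for a given kernel; we do not optimise the balance between its bias and its variance.

## 4. Examples

We now show that the steps in the variance are not vacuous. Condition (iii) leaves the additive constants in $\psi$ and $\chi$ free, so each distribution below satisfies (iv) for suitable constants and small $\varepsilon$.

**• Exponential polynomial densities**

Let $f=\exp(-Q)$, where $Q$ is a polynomial of even degree. Condition (vi) holds for every $k$ with $H=C\exp(Q/6)$. We claim that *if $Q$ is not an even function, then $V_{k+1}>V_k$ for infinitely many $k$.* This covers every asymmetric member of the family, however it is centred and scaled.

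Suppose instead that the sequence is constant from $k$ onwards. The residual $U^*=\sum_ia_iy^i$ of order $k$ is then a polynomial orthogonal to $1$ and to every $U_j$. Thus

$$0=ED^jU^*(e)=\sum_ia_i\,i^jEe^i\qquad\text{for all }j\ge0.$$

It follows that $a_iEe^i=0$ for each $i$, so $U^*$ has no terms of even degree. But $U_j$ has the even degree $j\deg Q$, which exceeds the degree of $U=Q'$. All the $\alpha_j$ must therefore vanish. Then $Q'=U^*$ is odd and $Q$ is even, a contradiction.

For these densities with $F$ known, the optimal variances in Theorems 3.2 and 3.3 have infinitely many jumps as $\gamma\downarrow0$, while the rates do not change.

**• Gaussian M-quantiles**

Adding a constant to $\psi$ gives a curve away from the centre of the conditional distribution, in the spirit of the M-quantiles of Breckling and Chambers (1988). With Gaussian errors, this leads to $F=N(\mu,1)$.

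Let $H_j$ be the monic Hermite polynomials evaluated at $y-\mu$. The coefficient of $H_j$ in $\Lambda(0,l;\cdot)$ is the coefficient of $t^j$ in

$$\exp\{(\sigma-1)\mu t+(\sigma^2-1)t^2/2\},\qquad\sigma=\exp(l).$$

Hence

$$U=H_1,\qquad U_1=\mu H_1+H_2,\qquad U_2-U_1=(\mu^2+1)H_2+2\mu H_3+H_4.$$

Since the $H_j$ are orthogonal with $EH_j^2=j!$, Lemma 3.5 gives

$$V_1=1+\frac{\mu^2}2,\qquad V_2=V_1+\frac{\mu^2+\mu^4}{24}.$$

For $|\mu|=1.645$, these are $2.35$ and $2.77$, and the ratio $V_2/V_1$ is unbounded in $\mu$. Consider, for instance, linear regression on five covariates with this known $F$. The optimal variance factor is $V_1$ if the spread function and design density have three bounded derivatives, and $V_2$ if they have only two.
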